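\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}
\def\err{{\rm err}}
\def\eps{\varepsilon}
\def\Argmin{\mathop{\rm Arg\,min}}
\allowdisplaybreaks

\title{Sharp convergence rates of a conditional-gradient-based augmented Lagrangian method on uniformly convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the single-loop conditional gradient augmented Lagrangian method of Wang, Pong and Woodstock for smooth convex problems with inequality constraints over a $q$-uniformly convex set. Under their assumptions, which include a nonvanishing Lagrangian gradient and summable dual stepsizes, a suitable penalty sequence gives the rate $\mathcal O(k^{-q/(2q-2)})$ for both an open-loop stepsize and the short stepsize. Our main result is that this dimension-free rate cannot be improved by any predetermined stepsizes bounded away from one, whatever the nondecreasing penalty parameters and summable dual stepsizes. The hard instances have linear data, depend on the schedule and the horizon, and are started at the zero multiplier. A three-dimensional instance gives the same bound for the short stepsize. Inequalities are essential to the main result: for a linear objective, linear equality constraints and $q=2$, a silver-type schedule attains $\mathcal O(k^{-1.27})$, while inequality constraints force $\Omega(1/k)$.
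\end{abstract}

\section{Introduction}

Conditional gradient (CG) methods access a convex set only through a linear minimization oracle (LMO). Additional constraints can be handled by taking CG steps on an augmented Lagrangian (AL) function \cite{Gidel,Yurt19,Silveti}. For general compact sets, the benchmark rate of single-loop methods is $\mathcal O(1/\sqrt k)$; see, e.g., \cite{Yurt19,Lan}. Without additional constraints, CG methods are known to converge faster when the set is curved \cite{Garber,Kerdreux,Wirth}.

Wang, Pong and Woodstock \cite{WPW} brought these two lines of work together. Their results apply in particular to
\begin{equation}\label{problem}
f^*:=\min_{\bm x\in\cC} f(\bm x)\quad\mbox{s.t.}\quad \bm g(\bm x)\le \bm 0,
\end{equation}
where $f$ and the components of $\bm g:\R^n\to\R^m$ are smooth and convex, and $\cC$ is compact and uniformly convex of order $q\ge2$. Each iteration of their method takes one CG step of size $\alpha_k$ on the AL function with penalty parameter $\lambda_k$, followed by a dual step of size $\sigma_k$, where $\sum_k\sigma_k<\infty$. When $q=2$ and the Lagrangian gradient is bounded away from zero, they obtain rates arbitrarily close to $\mathcal O(1/k)$ with open-loop stepsizes, but only $\mathcal O(k^{-2/3})$ with the short stepsize. They point out that such a discrepancy is unusual.

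There is reason to hope for much more. With linear data, the method can imitate a gradient method on the dual problem (cf.\ \cite{Bach}). Irregular predetermined stepsizes accelerate gradient descent from $\mathcal O(1/k)$ to $\mathcal O(k^{-\log_2(1+\sqrt2)})$ \cite{AP,GSW,ZJ}, and they do the same for projected gradient descent \cite{BA}. This leads to two questions.
\begin{enumerate}[\rm (i)]
\item What are the exact worst-case rates of the method under the two stepsize rules?
\item Can an irregular choice of $\{\alpha_k\}$, $\{\lambda_k\}$ and $\{\sigma_k\}$ make it faster?
\end{enumerate}

The lower bounds that we know of do not answer these questions. Those in \cite{Halbey1,Halbey2} concern the vanilla CG method with line search or short steps. Those in \cite{GL,Pok} hold for arbitrary LMO methods, but concern problems without functional constraints. Moreover, no oracle lower bound can match the $\mathcal O(1/k)$ rate for $q=2$ on the linear problems used below, because dual acceleration \cite{Yurt15} solves them at the rate $\mathcal O(1/k^2)$. Closest in spirit are the lower bounds for gradient descent with predetermined stepsizes \cite{MaChen,YeLiu,JH}, where the optimal exponent turned out to be $\log_2(1+\sqrt2)\approx1.27$. We borrow from \cite{MaChen,YeLiu} the idea of selecting long steps at which the trajectory enters a new coordinate.

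Throughout the paper, we write
\[
\theta:=\frac{q}{2q-2}\in\Big(\frac12,1\Big].
\]
Our contributions are as follows.
\begin{enumerate}[\rm (i)]
\item Under the assumptions of \cite[Section~5]{WPW}, a suitable penalty sequence gives the rate $\mathcal O(k^{-\theta})$ for both stepsize rules (Theorem~\ref{thm-upper}). This improves both rates of \cite{WPW} for every $q$ and removes the discrepancy between them.

\item Our main result is a matching lower bound (Theorem~\ref{thm-lower}). Take any predetermined schedule of length $T$ whose stepsizes $\alpha_k$ are bounded away from one. We construct a problem with linear data and fixed constants, in dimension $\mathcal O(T)$, on which the method, started at a suitable point with zero multiplier, has feasibility violation
\[
\Omega\Big(\frac1{T^{\theta}+\sum_{k<T}\sigma_k}\Big)
\]
at each of the first $T$ iterates. The $\alpha_k$ need not be monotone and the $\lambda_k$ may grow arbitrarily fast. For the short stepsize, the same bound holds with one constraint in $\R^3$ (Theorem~\ref{thm-short}).

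\item The main result is due to the inequalities. On the subclass of our linear problems with $q=2$ and equality constraints, a predetermined schedule with $\alpha_k\le1/2$ and no dual steps attains $\mathcal O(T^{-\log_2(1+\sqrt2)})$ (Theorem~\ref{thm-eq}).
\end{enumerate}

Section~\ref{sec-pre} contains the method, the assumptions and two geometric lemmas. The upper bound is proved in Section~\ref{sec-upper} and the lower bounds in Section~\ref{sec-lower}. Section~\ref{sec-eq} treats equality constraints.

\section{Notation and preliminaries}\label{sec-pre}

Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. Vector inequalities, maxima and the positive part $[\,\cdot\,]_+$ are componentwise. The Jacobian of $\bm g$ is $\bm g'$. For $\bm x\in\cC$, we set
\[
\err(\bm x):=\max\{|f(\bm x)-f^*|,\ \|[\bm g(\bm x)]_+\|\}.
\]
A convex set $\cC$ is \emph{$(\nu,q)$-uniformly convex} if, for all $\bm x,\bm x'\in\cC$ and $s\in[0,1]$, it contains the closed ball of radius $\nu s(1-s)\|\bm x-\bm x'\|^q$ centered at $s\bm x+(1-s)\bm x'$. If $\bm v$ minimizes $\langle\bm c,\cdot\rangle$ over such a set, then taking $\bm x'=\bm v$ and $s\downarrow0$ gives the standard inequality (cf.\ \cite{Kerdreux})
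\begin{equation}\label{scaling}
\langle\bm c,\bm x-\bm v\rangle\ge\nu\|\bm c\|\|\bm x-\bm v\|^q\qquad\forall\,\bm x\in\cC.
\end{equation}

\subsection{The method and the problem class}

The following is Assumptions~2.1 and~5.1 of \cite{WPW}, with the constants for $\bm g$ measured in the operator norm.

\begin{assumption}\label{assu}
\begin{enumerate}[\rm (i)]
\item The functions $f,g_1,\dots,g_m$ are convex and differentiable. On $\cC$, the maps $\nabla f$ and $\bm g'$ are bounded in norm by $B$ and are Lipschitz with moduli $L_f$ and $L_g$.
\item The set $\cC$ is compact, $(\nu,q)$-uniformly convex, and has diameter at most $D$.
\item Problem \eqref{problem} has a KKT point $(\bm x^*,\bm z^*)$ with $\|\bm z^*\|\le R$.
\item There are $\eps_0,\zeta>0$ such that $\|\nabla f(\bm x)+\bm g'(\bm x)^T\bm z\|\ge\zeta$ whenever $\bm x\in\cC$, $\max_ig_i(\bm x)\le\eps_0$, $\bm z\ge\bm0$, and $z_i=0$ for all $i$ with $g_i(\bm x)<-\eps_0$.
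\end{enumerate}
\end{assumption}

By (iii) and convexity,
\begin{equation}\label{saddle}
f(\bm x)-f^*\ge-R\|[\bm g(\bm x)]_+\|\qquad\forall\,\bm x\in\cC.
\end{equation}

A \emph{schedule} consists of numbers $\alpha_k\in[0,1]$, $0<\lambda_k\le\lambda_{k+1}$ and $\sigma_k\in[0,\lambda_k]$. This is slightly more general than in \cite{WPW}, where $\lambda_k$ increases strictly to infinity and $\sigma_k$ is positive and summable. Up to a term independent of $\bm x$, the AL function at iteration $k$ is
\[
P_k(\bm x):=f(\bm x)+\frac1{2\lambda_k}\|[\bm z^k+\lambda_k\bm g(\bm x)]_+\|^2 .
\]
Starting from $\bm x^0\in\cC$ and $\bm z^0\ge\bm 0$, \cite[Algorithm~1]{WPW}, which we call \emph{the method}, computes
\begin{align}
&\bm y^k=[\bm z^k+\lambda_k\bm g(\bm x^k)]_+,\qquad \bm c^k=\nabla P_k(\bm x^k)=\nabla f(\bm x^k)+\bm g'(\bm x^k)^T\bm y^k,\label{alg0}\\
&\bm v^k\in\Argmin_{\bm v\in\cC}\langle\bm c^k,\bm v\rangle,\label{alg1}\\
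&\bm x^{k+1}=\bm x^k+\alpha_k(\bm v^k-\bm x^k),\qquad
\bm z^{k+1}=\bm z^k+\sigma_k\max\{-\bm z^k/\lambda_k,\ \bm g(\bm x^{k+1})\}.\label{alg2}
\end{align}
We will only use the following property of the dual update:
\begin{equation}\label{dual}
\bm 0\le\bm z^{k+1}\le\bm z^k+\sigma_k[\bm g(\bm x^{k+1})]_+,
\end{equation}
with equality on the right in the components where $g_i(\bm x^{k+1})\ge0$.

Let $G_k:=\langle\bm c^k,\bm x^k-\bm v^k\rangle$. The \emph{short stepsize} is $\min\{1,G_k/(L_k\|\bm v^k-\bm x^k\|^2)\}$, or $0$ if $\bm v^k=\bm x^k$. Here $L_k>0$ is any number such that $\|\nabla P_k(\bm x)-\bm c^k\|\le L_k\|\bm x-\bm x^k\|$ on $\cC$. One choice is $L_f+\lambda_kB^2+L_g\|\bm y^k\|$. Another is the modulus $L_\Psi+L_f$ of \cite{WPW}.

Our lower bounds use only the following linear problems.

\begin{definition}
Let $\nu_q:=4^{2-q}/(q+1)$. The class $\cP_q$ consists of the problems \eqref{problem}, with any $n$ and $m$, such that $f(\bm x)=x_1$; $\bm g(\bm x)=\bm A\bm x-\bm b$, where $\|\bm A\|\le1$ and the first column of $\bm A$ is zero; $\cC$ is compact and $(\nu_q,q)$-uniformly convex with diameter at most $2$; and there is a KKT point with $\|\bm z^*\|\le2$.
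\end{definition}

These problems satisfy Assumption~\ref{assu} with $L_f=L_g=0$, $B=\zeta=\eps_0=1$ and $D=R=2$, since every Lagrangian gradient has first coordinate $1$.

\subsection{Two geometric lemmas}

The first lemma builds a uniformly convex set with prescribed LMO answers. For interpolation by strongly convex sets, see \cite{LG}.

\begin{lemma}[Interpolation]\label{lem-int}
Let $\mathcal V\subseteq\R^n$, and let $\{(\bm c_j,\bm v_j)\}$ be a nonempty family with $\bm c_j\ne\bm0$ and $\bm v_j\in\mathcal V$. Suppose that
\begin{equation}\label{int}
\langle\bm c_j,\bm v-\bm v_j\rangle\ge\|\bm c_j\|\|\bm v-\bm v_j\|^q\qquad\forall\,j,\ \forall\,\bm v\in\mathcal V .
\end{equation}
Then there is a compact $(\nu_q,q)$-uniformly convex set $\cC\supseteq\mathcal V$ of diameter at most $2$ over which each $\langle\bm c_j,\cdot\rangle$ has the unique minimizer $\bm v_j$.
\end{lemma}

\begin{proof}
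Let $\psi_j(\bm x):=\|\bm x-\bm v_j\|^q-\langle\bm c_j,\bm x-\bm v_j\rangle/\|\bm c_j\|$, $\mathcal K_j:=\{\psi_j\le0\}$ and $\cC:=\bigcap_j\mathcal K_j$. The set $\mathcal K_j$ lies in the unit ball around $\bm v_j$, so $\|\nabla\psi_j\|\le q+1$ on $\mathcal K_j$. Only uniform convexity needs a proof, and it suffices to treat one $\mathcal K_j$.

By \cite[Lemma~4]{Nest}, the function $\|\cdot\|^q$ exceeds its linearization at $\bm x'$ by at least $2^{2-q}\|\bm x-\bm x'\|^q$ at every $\bm x$. Hence, for $\bm x,\bm x'\in\mathcal K_j$,
\[
\psi_j(s\bm x+(1-s)\bm x')\le-2^{2-q}\big(s(1-s)^q+(1-s)s^q\big)\|\bm x-\bm x'\|^q\le-4^{2-q}s(1-s)\|\bm x-\bm x'\|^q .
\]
Since $\psi_j$ vanishes on the boundary of $\mathcal K_j$, that boundary is at distance at least $\nu_qs(1-s)\|\bm x-\bm x'\|^q$ from $s\bm x+(1-s)\bm x'$.
\end{proof}

In both hard instances, the first two coordinates are called $p$ and $t$, with unit vectors $\bm e_p$ and $\bm e_t$. The objective is $p$, and $t\le0$ is a constraint. Given $\eps>0$, we define a parabolic arc by
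\[
\bm\pi(y):=\eps\Big(\frac{\kappa(y)^2}2-2\kappa(y)\Big)\bm e_p+\eps\kappa(y)\bm e_t,\qquad\kappa(y):=\min\{1,[2-y]_+\},\qquad y\ge0 .
\]
Note that $\bm\pi(y)=\bm\pi(0)$ for $y\le1$ and $\bm\pi(y)=\bm0$ for $y\ge2$.

\begin{lemma}[The arc]\label{lem-arc}
Let $y,y'\ge0$, $\kappa=\kappa(y)$ and $\kappa'=\kappa(y')$. Then $\|\bm\pi(y')-\bm\pi(y)\|\le3\eps|\kappa'-\kappa|$ and
\[
\langle\bm e_p+y\bm e_t,\bm\pi(y')-\bm\pi(y)\rangle\ge\eps(1+y)(\kappa'-\kappa)^2/6 .
\]
\end{lemma}

\begin{proof}
The first bound is immediate. The inner product equals $\eps[\frac12(\kappa'-\kappa)^2+(\kappa+y-2)(\kappa'-\kappa)]$, which is at least $\eps(\frac12+[y-2]_+)(\kappa'-\kappa)^2$.
\end{proof}

\section{A common rate for the two stepsize rules}\label{sec-upper}

In this section, $\sum_k\sigma_k\le S<\infty$. Since $\|[\bm g]_+\|\le BD$ on $\cC$, \eqref{dual} gives $\|\bm z^k\|\le Z:=\|\bm z^0\|+SBD$. We let $\ell$ be a constant, independent of $\{\lambda_k\}$, such that $L_k\le\ell\lambda_k$ whenever $\lambda_k\ge1$. For the first choice of $L_k$ above, one can take $\ell=L_f+B^2+L_g(Z+BD)$. For the modulus of \cite{WPW}, such an $\ell$ also exists, but it depends on $m$.

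\begin{theorem}[Convergence rate]\label{thm-upper}
Suppose that Assumption~\ref{assu} holds and $\sum_k\sigma_k\le S$. Let $\lambda_k=\lambda_0(k+1)^\theta$, where $\lambda_0>0$ is arbitrary if $q>2$ and $\lambda_0\le\nu\zeta/(12\ell)$ if $q=2$. Let $\alpha_k$ be either $\min\{1,12/(k+1)\}$ or the short stepsize. Then
\[
\err(\bm x^k)\le C(k+1)^{-\theta}\qquad\forall\,k\ge0,
\]
where $C$ depends only on $\lambda_0$, $\ell$, $S$, $\|\bm z^0\|$ and the constants in Assumption~\ref{assu}.
\end{theorem}

\begin{proof}
Let $V_k(\bm x):=\lambda_k(P_k(\bm x)-f^*)+R^2$. For $\bm x\in\cC$ and $\bm y=[\bm z^k+\lambda_k\bm g(\bm x)]_+$, we have $\bm y\ge\lambda_k[\bm g(\bm x)]_+$. Thus \eqref{saddle} gives
\begin{equation}\label{V}
V_k(\bm x)\ge\tfrac12\|\bm y\|^2-R\|\bm y\|+R^2\ge\tfrac14\|\bm y\|^2,\qquad V_k(\bm x)\ge\lambda_k(f(\bm x)-f^*).
\end{equation}
By \eqref{saddle} and \eqref{V}, it suffices to bound $V_k(\bm x^k)$. Note that $V_k(\bm x^*)\le\bar V:=R^2+Z^2/2$.

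\textbf{Step 1: the gradient is bounded below.} Fix $k_1\ge11$ such that $\lambda_k\ge\max\{1,Z/\eps_0\}$ and $\lambda_k\eps_0^2/4-\bar V/\lambda_k\ge\zeta D$ for all $k\ge k_1$, and let $k\ge k_1$. If $\max_ig_i(\bm x^k)\le\eps_0$, then Assumption~\ref{assu}(iv) applies to $(\bm x^k,\bm y^k)$. Otherwise, convexity and \eqref{V} give $D\|\bm c^k\|\ge P_k(\bm x^k)-P_k(\bm x^*)\ge\zeta D$. In both cases, $\|\bm c^k\|\ge\zeta$.

\textbf{Step 2: the CG step.} Put $a:=12/(k+1)$ and $\Gamma:=\lambda_kG_k$. Convexity gives $\Gamma\ge V_k(\bm x^k)-\bar V$, and \eqref{scaling} gives $\|\bm v^k-\bm x^k\|^q\le\Gamma/(\lambda_k\nu\zeta)$. The short stepsize minimizes the usual quadratic upper bound on $P_k$ over $[0,1]$. Hence, for either rule,
\[
V_k(\bm x^{k+1})\le V_k(\bm x^k)-a\Gamma+\frac{\ell\lambda_k^2a^2}2\Big(\frac{\Gamma}{\lambda_k\nu\zeta}\Big)^{2/q}=V_k(\bm x^k)-a\big(\Gamma-C_1\Gamma^{2/q}\big),
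\]
where $C_1=6\ell\lambda_0^{2-2/q}(\nu\zeta)^{-2/q}$ because $\theta(2-2/q)=1$. We have $C_1\Gamma^{2/q}\le\Gamma/2+C_2$ for a constant $C_2$, by Young's inequality if $q>2$ and by the choice of $\lambda_0$ if $q=2$. Therefore, with $C_3:=6\bar V+12C_2$,
\[
V_k(\bm x^{k+1})\le\Big(1-\frac6{k+1}\Big)V_k(\bm x^k)+\frac{C_3}{k+1}.
\]

\textbf{Step 3: the change of parameters.} Let $\tilde{\bm y}:=[\bm z^k+\lambda_k\bm g(\bm x^{k+1})]_+$ and
\[
\varrho:=\frac{\sigma_k+\lambda_{k+1}-\lambda_k}{\lambda_k}\le\sigma_k+\frac1{k+1}.
\]
By \eqref{dual}, $\bm y^{k+1}\le(1+\varrho)\tilde{\bm y}$. Using \eqref{V}, we obtain
\begin{align*}
V_{k+1}(\bm x^{k+1})&\le V_k(\bm x^{k+1})+(\lambda_{k+1}-\lambda_k)(f(\bm x^{k+1})-f^*)+(\varrho+\varrho^2/2)\|\tilde{\bm y}\|^2\\
&\le(1+5\varrho+2\varrho^2)V_k(\bm x^{k+1})\le e^{5\varrho}V_k(\bm x^{k+1}).
\end{align*}
So $U_k:=V_k(\bm x^k)\exp(-5\sum_{i<k}\sigma_i)$ satisfies $U_{k+1}\le(1-\frac1{2(k+1)})U_k+\frac{2C_3}{k+1}$, and $U_k\le\max\{U_{k_1},4C_3\}$ for $k\ge k_1$. Finally, for $k\le k_1$ we have $V_k(\bm x^k)\le\lambda_{k_1}BD+\frac12(Z+\lambda_{k_1}BD)^2+R^2$.
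\end{proof}

\begin{remark}
Optimizing the parameters in \cite[Section~5]{WPW} gives the exponent $q/(2q-1)$ for the short stepsize. For open-loop stepsizes it gives any exponent below $(q+2)/(2q+2)$ if $q>2$, and below $1$ if $q=2$. For $q=4$, the values $4/7$ and $3/5$ are thus both replaced by $2/3$.
\end{remark}

\section{Lower bounds}\label{sec-lower}

\subsection{Open-loop stepsizes}

\begin{theorem}[Lower bound: predetermined schedules]\label{thm-lower}
For every $q\ge2$ and $\chi\in(0,\frac12]$, there is $c_0>0$ with the following property. Let $T\ge1$, and let $\{(\alpha_k,\lambda_k,\sigma_k)\}_{k<T}$ be a schedule such that $\alpha_k\le1-\chi$ whenever $\lambda_k\ge T^\theta$. Put $S:=\sum_{k<T}\sigma_k$. Then there are a problem in $\cP_q$ with $m<n\le T+205$ and a point $\bm x^0\in\cC$ such that the method, started at $(\bm x^0,\bm0)$, satisfies
\[
\|[\bm g(\bm x^k)]_+\|\ge\frac{c_0}{T^\theta+S}\qquad\mbox{for }k=0,\dots,T.
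\]
\end{theorem}

We first describe the idea. We prescribe the LMO answers and then realize them by Lemma~\ref{lem-int}. While the penalty parameter is small, the iterate does not move. After that, we cut time into blocks, each ending with a relatively long step. Every block has its own coordinate and its own constraint. The answers in block $l$ repair constraint $l-1$ and cause constraint $l$ to be violated. They also have a positive $t$-coordinate, which keeps the constraint $t\le0$ violated.

This works only if the violations passed from block to block can grow. In most blocks, we arrange that constraint $l$ stays inactive until the last step, so the method pays nothing for approaching it. This is where inequalities are used.

\subsubsection*{Constants and the initial block}

Let $\eta:=10^{-6}$, $K:=18/\chi$ and $\varpi:=e^{-102/\chi}$. We use a large constant $N_0$ and a small constant $c\in(0,\chi/4]$, both depending only on $q$ and $\chi$. In this subsection, $C$ denotes constants that depend only on $q$ and $\chi$, and not on $c$. Let $N$ be the least integer with $N\ge\max\{N_0,T+202,S^{1/\theta}\}$, and put
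\begin{equation}\label{eps}
\eps:=cN^{-\theta},\qquad\bar r:=\eps N^{-2},\qquad\mbox{so that}\qquad(\eps\sqrt N)^q\le c\eps,\qquad\eps S\le\chi/4 .
\end{equation}
Extend the schedule by $(\alpha_k,\lambda_k,\sigma_k):=(\frac12,\lambda_{T-1},0)$ for $k\ge T$.

Let $\mu_k:=\lambda_k+\sum_{i<k}\sigma_i$ and $\xi:=\chi/(4N)$. Since $T<N$, some interval $(\vartheta-\xi,\vartheta+\xi)\subseteq(\chi/2,\chi)$ contains none of the numbers $\eps\mu_k$, $k<T$. Let $k_0$ be the first $k<T$ with $\eps\mu_k\ge\vartheta+\xi$, and let $k_0:=T$ if there is none. \emph{Block $0$} is the possibly empty set $I_0:=\{0,\dots,k_0-1\}$.

If $k_0=T$, there are no other blocks. Otherwise, for $k\ge k_0$ we have $\eps\lambda_k\ge\chi/2-\eps S\ge\chi/4$, and in particular $\lambda_k\ge T^\theta$. Thus
\begin{equation}\label{after}
\eps\lambda_k\ge\chi/4,\qquad S\le\lambda_k,\qquad\alpha_k\le1-\chi\qquad\forall\,k\ge k_0 .
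\end{equation}

\subsubsection*{Stages}

The remaining blocks come in groups called \emph{stages}. Suppose that a stage begins at an index in $[k_0,T)$. Its \emph{window} is the shortest interval of indices beginning there whose stepsizes sum to at least $101$. The window has at most $N$ indices, and its stepsizes sum to at most $102$. Let
\[
Q(i):=\eta\big(i^{-2}+i^{-19/20}N^{-1/20}\big),\qquad\mbox{so that}\qquad\sum_{i=1}^NQ(i)\le22\eta .
\]
Let $M$ be the largest $i$ such that the $i$-th largest stepsize in the window is at least $Q(i)$. Select $M$ indices with the largest stepsizes. The other stepsizes sum to at most $22\eta$, so $M\ge100$. Define
\[
\omega:=\frac{Q(M)}4,\qquad\beta:=89\Big(\frac NM\Big)^{1/20},\qquad\Delta:=\frac{K\eps}{\omega\sqrt M}.
\]
Directly from these definitions,
\begin{equation}\label{stage}
\omega\ge\frac\eta{4M^2},\qquad\omega\ge\frac\eta{4N},\qquad\frac\eta4\Big(\frac MN\Big)^{1/20}\le M\omega\le\frac\eta2,\qquad\beta^9\Delta\le C\eps\sqrt N .
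\end{equation}

Cut the window after each selected index. This gives $M$ consecutive blocks, each ending with a selected index, which we number $1,\dots,M$ for the moment. For block $l$, with last index $j$, put
\[
A_l:=1-\prod_{k\text{ in block }l,\ k<j}(1-\alpha_k),\qquad W_l:=\alpha_j(1-A_l),\qquad B_l:=A_l+W_l .
\]
Then $\sum_lA_l\le22\eta$ and $W_l\ge2\omega$. Call block $l$ \emph{hidden} if $l<M$ and $4A_{l+1}B_l\le W_l$. Let $\gamma_l:=\beta^9$ if block $l$ is hidden and $\gamma_l:=1/\beta$ otherwise, and define
\[
\delta_1:=\frac{\bar r}{A_1+\omega}\le\Delta,\qquad\delta_{l+1}:=\min\Big\{\Delta,\ \frac{\gamma_l\,\omega\,\delta_l}{A_{l+1}+\omega}\Big\}.
\]
Call block $l$ \emph{full} if $\delta_l=\Delta$.

\begin{lemma}[Many blocks are full]\label{lem-full}
If $N_0$ is large enough, then at least $M/2$ of these blocks are full.
\end{lemma}

\begin{proof}
Let $F$ be the number of blocks $l<M$ that are not hidden. For such a block, $4A_lA_{l+1}>W_l(1-4A_{l+1})\ge\omega$, so $A_l+A_{l+1}\ge\sqrt\omega\ge\sqrt\eta/(2M)$. Summing over these blocks gives $F\le88\sqrt\eta\,M\le M/10$.

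Put $X_l:=\log_\beta(\Delta/\delta_l)\ge0$ and $E_l:=\log_\beta(1+A_l/\omega)$. By Jensen's inequality and \eqref{stage},
\[
\sum_lE_l\le M\log_\beta\Big(1+\frac{22\eta}{M\omega}\Big)\le M .
\]
The function $M\mapsto M\log(eN/M)$ increases on $(0,N]$. So, for large $N_0$,
\[
\Delta/\delta_1\le CN^{5/2}\le(eN/100)^5\le(eN/M)^{M/20}\le\beta^M,
\]
that is, $X_1\le M$.

Now $X_{l+1}=[X_l+E_{l+1}-9]_+$ if block $l$ is hidden, and $X_{l+1}=X_l+E_{l+1}+1$ otherwise. Let $J$ be the number of hidden blocks whose successor is not full. Summing the increments gives $0\le X_M\le2M+F-9J$, so $J\le7M/30$. Hence at most $1+F+J\le1+M/3\le M/2$ blocks are not full.
\end{proof}

The stage consists of the blocks up to and including the last full one. We declare this last block not hidden and set $r_l:=\bar r$ for it. For the other blocks of the stage, we set $r_l:=(A_{l+1}+\omega)\delta_{l+1}\le\gamma_l\omega\delta_l$. The first stage begins at $k_0$, and each further stage begins right after the previous one. We stop once the index $T-1$ is covered.

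From now on, we number the blocks of all stages consecutively as $I_1,\dots,I_L$, where $L\le T+202$. We write $M_l,\omega_l,\beta_l,\Delta_l$ for the parameters of the stage containing $I_l$. Block $0$ is not hidden and has $r_0:=\bar r$ and $B_0:=1$. For $0\le l\le L$, let
\[
\rho_l:=\begin{cases}2r_l/W_l&\mbox{if block $l$ is hidden},\\ 2r_l/B_l&\mbox{otherwise},\end{cases}\qquad\qquad b_l:=B_l\rho_l-r_l\ge r_l .
\]
Since $\bar r\le\omega_l\Delta_l/89$, the definitions give, for all $l\ge1$,
\begin{gather}
\delta_l=\frac{r_{l-1}}{A_l+\omega_l},\qquad A_lB_{l-1}\rho_{l-1}\le\frac{r_{l-1}}2,\label{facts1}\\
\rho_l\le\frac{r_l}{\omega_l}\le\beta_l^9\delta_l,\qquad r_l\le\frac{\omega_l\delta_l}{89}\ \mbox{ if block $l$ is not hidden}.\label{facts2}
\end{gather}

\subsubsection*{The prescribed run}

Write $\bm x=(p,t,u_0,\dots,u_L)$, with unit vectors $\bm e_p,\bm e_t,\bm e_0,\dots,\bm e_L$. Let
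\[
f(\bm x):=p,\qquad g_t(\bm x):=t,\qquad g_l(\bm x):=u_l-b_l\quad(0\le l\le L).
\]
We index the components of $\bm y^k$ and $\bm z^k$ in the same way, so that $\bm c^k=\bm e_p+y_t^k\bm e_t+\sum_ly^k_l\bm e_l$. With $\tau_0:=\eps\xi/2$ and positive numbers $d_l,\tau_l$ to be chosen, put
\[
\bm s^0:=\tau_0(\bm e_t-\vartheta\bm e_p)+\rho_0\bm e_0,\qquad\bm s^l:=\tau_l(\bm e_p+\bm e_t)+\rho_l\bm e_l-d_l\bm e_{l-1}\quad(1\le l\le L).
\]
The \emph{prescribed run} starts at $\bm x^0:=\bm\pi(0)+\bm s^0$ and $\bm z^0:=\bm0$. It follows \eqref{alg0} and \eqref{alg2}, but replaces \eqref{alg1} by
\[
\bm v^k:=\bm\pi(y_t^k)+\bm s^l\qquad\mbox{for }k\in I_l .
\]
The coordinates of this run decouple. Among the numbers still to be chosen, $(u^k_{l-1},z^k_{l-1})$ depends only on $d_l$, and $(t^k,z_t^k)$ depends only on the $\tau_l$. We set $d_{L+1}:=0$.

\begin{lemma}[The auxiliary multipliers]\label{lem-aux}
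One can choose $d_l\in[\delta_l/2,2\delta_l]$, $1\le l\le L$, so that the following holds for all $l\ge1$ and $k\in I_l$. We have $y_i^k=0$ for $i\in\{0,\dots,L\}\setminus\{l-1,l\}$, and
\begin{gather}
\lambda_k\omega_ld_l\le y^k_{l-1}\le2\lambda_kr_{l-1},\label{aux1}\\
y_l^k\le y_{l-1}^k,\qquad y_l^k(\rho_l+d_{l+1})\le y^k_{l-1}d_l/8 .\label{aux2}
\end{gather}
\end{lemma}

\begin{proof}
The coordinate $u_i$ is zero before block $i$ and equals $B_i\rho_i$ right after it. It decreases during block $i+1$ and is afterwards multiplied by $1-\alpha_k$ in each step. So $g_i(\bm x^k)\le r_i$ always, and \eqref{dual} gives $0\le z_i^k\le Sr_i$. By \eqref{after}, $y_i^k\le2\lambda_kr_i$ for $k\ge k_0$.

\textbf{Step 1: the choice of $d_l$.} Fix $l\ge1$, and abbreviate
\[
r=r_{l-1},\quad U=B_{l-1}\rho_{l-1},\quad d=d_l,\quad g^k=g_{l-1}(\bm x^k),\quad z^k=z_{l-1}^k,\quad\hat g^k=g^k+z^k/\lambda_k .
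\]
Thus $y^k_{l-1}=\lambda_k[\hat g^k]_+$. We have $g^k=r-s(U+d)$, where $s$ increases from $0$ to $A_l$ as $k$ runs through $I_l$, and $s=B_l$ at the first index $k''$ after $I_l$. By \eqref{facts1} and $z^k/\lambda_k\le r$,
\[
r/2-A_ld\le\min_{k\in I_l}\hat g^k\le2r-A_ld .
\]
The minimum is continuous in $d$, and $r=(A_l+\omega_l)\delta_l$. By the intermediate value theorem, some $d\in[\delta_l/2,2\delta_l]$ satisfies $\min_{k\in I_l}\hat g^k=\omega_ld$. This choice gives \eqref{aux1}.

\textbf{Step 2: $y_{l-1}$ vanishes after block $l$.} Let the minimum be attained at $k'$. Then $g^k\le g^{k'}\le\omega_ld$ for $k'\le k\le k''$, so $z^{k''}\le z^{k'}+S\omega_ld$. Also $g^{k''}\le g^{k'}-W_ld\le g^{k'}-2\omega_ld$. Since $\lambda_{k''}\ge\max\{\lambda_{k'},S\}$, we get
\[
\hat g^{k''}\le\hat g^{k'}+\omega_ld-2\omega_ld=0 .
\]
Now suppose that $\hat g^k\le0$ for some $k\ge k''$. Then $g^{k+1}$ is a convex combination of $g^k$ and $-b_{l-1}\le-r$, and both are at most $-z^k/\lambda_k$. Hence $z^{k+1}\le z^k$ and $\hat g^{k+1}\le0$. So $y^k_{l-1}=0$ for all $k\ge k''$. Clearly, $y_i^k=0$ also holds before block $i$.

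\textbf{Step 3: proof of \eqref{aux2}.} If block $l$ is hidden, then $u_l^k\le A_l\rho_l=b_l-r_l$ for all $k$ up to the last index of $I_l$. So $y_l^k=0$ on $I_l$, and there is nothing to prove.

Otherwise, $y_l^k\le2\lambda_kr_l\le\lambda_k\omega_l\delta_l/2\le y^k_{l-1}$ by \eqref{facts2}. Since $y^k_{l-1}d_l\ge\lambda_k\omega_l\delta_l^2/4$, it remains to check that
\[
r_l(\rho_l+d_{l+1})\le\omega_l\delta_l^2/64 .
\]
Note that $d_{l+1}\le2r_l/\omega_{l+1}$ for $l<L$. If block $l$ is not the last of its stage, the left side is at most $3r_l^2/\omega_l\le3\omega_l\delta_l^2/89^2$. If it is the last, then by \eqref{stage} the left side is at most $12N\bar r^2/\eta=12\eps^2/(\eta N^3)$, while $\omega_l\delta_l^2=K^2\eps^2/(M_l\omega_l)\ge\eps^2/\eta$. This suffices because $N>200$.
\end{proof}

We now choose $\tau_1,\tau_2,\dots$ in this order. Call block $l\ge1$ \emph{refilling} if it is full and $t^k\le\eps$ at its first index $k$. Let
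\[
\tau_l:=\eps\Big(\frac{\delta_l}{\Delta_l}\Big)^2+\begin{cases}\eps/(M_lB_l)&\mbox{if block $l$ is refilling},\\0&\mbox{otherwise}.\end{cases}
\]
Since $B_l\ge\omega_l$ and $M_l\omega_l\le1$,
\begin{equation}\label{tau}
\tau_l\le\frac{2\eps}{M_l\omega_l}\Big(\frac{\delta_l}{\Delta_l}\Big)^2=\frac{2\omega_l\delta_l^2}{K^2\eps}.
\end{equation}

\begin{lemma}[The violation persists]\label{lem-t}
Throughout the prescribed run, $\varpi^2\eps/2\le t^k\le3\eps$. Moreover, $\bm x^k=\bm x^0$ and $y_t^k\le\vartheta-\xi/2$ for $k\in I_0$, while $y_t^k\ge\vartheta+\xi$ in all later blocks.
\end{lemma}

\begin{proof}
By induction on $k\in I_0$, we have $y_t^k=(\eps+\tau_0)\mu_k\le(\vartheta-\xi)(1+\xi/2)\le\vartheta-\xi/2<1$, and hence $\bm v^k=\bm x^k=\bm x^0$. In particular, $t^{k_0}=\eps+\tau_0\in[\eps,2\eps]$.

In a block that is not refilling, the $t$-coordinate of $\bm v^k$ is at most $2\eps$. A refilling block starts with $t\le\eps$ and raises it to at most $2\eps+B_l\cdot\eps/(M_lB_l)$. So $t^k\le3\eps$.

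All $\bm v^k$ have a positive $t$-coordinate. By \eqref{after}, $1-\alpha_k\ge e^{-\alpha_k/\chi}$, so the product of the factors $1-\alpha_k$ over a stage is at least $\varpi$. If some full block of a stage is not refilling, then the stage ends with $t\ge\varpi\eps$. Otherwise, each full block contributes at least $\varpi\eps/M$ to the final value of $t$, which is then at least $\varpi\eps/2$ by Lemma~\ref{lem-full}. So every stage starts with $t\ge\varpi\eps/2$, and the lower bound follows.

Finally, let $\hat y^k:=z_t^k+\lambda_k\min\{t^k,\eps\}\le y_t^k$. If $k_0<T$, then $\hat y^{k_0}\ge\eps\mu_{k_0}\ge\vartheta+\xi$. We show that this bound is preserved, noting that $z_t^k$ is nondecreasing. If $y_t^k\le1$, then the $t$-coordinate of $\bm v^k$ is at least $\eps$, so $\hat y^{k+1}\ge\hat y^k$. The same conclusion holds if $t^{k+1}\ge\eps$. In the remaining case, $\hat y^{k+1}=y_t^{k+1}\ge(1-\alpha_k)y_t^k\ge\chi\ge\vartheta+\xi$.
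\end{proof}

\subsubsection*{Realizing the run}

Let $\mathcal S:=\{\bm0,\bm s^0,\dots,\bm s^L\}$. Define weights on $\mathcal S$ by $o(\bm0):=0$, $o(\bm s^0):=\tau_0\xi/2$ and $o(\bm s^l):=\tau_l$ for $l\ge1$. We claim that
\begin{equation}\label{size}
\|\bm s\|^q\le Cc\,\min\{o(\bm s),\eps\}\qquad\forall\,\bm s\in\mathcal S .
\end{equation}
For $l\ge1$, \eqref{stage}, \eqref{facts2} and \eqref{tau} give $\|\bm s^l\|\le2\tau_l+\rho_l+d_l\le C\eps\sqrt N\,\delta_l/\Delta_l$. By \eqref{eps}, $\|\bm s^l\|^q\le Cc\,\eps(\delta_l/\Delta_l)^2$, which implies \eqref{size}. For $l=0$, we have $\|\bm s^0\|^q\le(\eps/N)^q\le c\eps/N^2$ and $o(\bm s^0)=\eps\chi^2/(64N^2)$.

Call $(\bm c,y,\bm s)$ a \emph{query} if it equals $(\bm c^k,y_t^k,\bm s^l)$ for some $l\ge0$ and $k\in I_l$, or if it equals $(\bm e_p+2\bm e_t,2,\bm0)$. The last triple will provide the KKT point.

\begin{lemma}[Consistency of the answers]\label{lem-cons}
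If $N_0$ is large enough, then every query $(\bm c,y,\bm s)$ satisfies $\|\bm c\|\le C(1+y)\sqrt N$ and
\begin{equation}\label{cons}
\|\bm c\|\big(\|\bm s'\|^q+\|\bm s\|^q\big)\le Cc\,\langle\bm c,\bm s'-\bm s\rangle\qquad\forall\,\bm s'\in\mathcal S\setminus\{\bm s\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $Y:=1+y$ and $O:=o(\bm s')+o(\bm s)$, and drop the index $k$. We consider three cases.

(I) $\bm s=\bm0$. Here $\|\bm c\|\le3$ and $\langle\bm c,\bm s'\rangle\ge O$, so \eqref{cons} follows from \eqref{size}.

(II) $k\in I_0$. Here $\bm c=\bm e_p+y\bm e_t+y_0\bm e_0$ with $y\le\vartheta-\xi/2$ and $y_0=\mu_k\bar r\le N^{-2}$. So $\|\bm c\|\le3$ and
\[
\langle\bm c,\bm s'-\bm s^0\rangle\ge O-y_0(\rho_0+d_1)\ge O-C\eps N^{-3}.
\]
Since $O\ge\eps\chi^2/(64N^2)$, this is at least $O/2$ for large $N_0$. Again \eqref{size} gives \eqref{cons}.

(III) $k\in I_l$ with $l\ge1$. Lemma~\ref{lem-t} and \eqref{after} give
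\[
\varpi^2\eps\lambda/2\le Y\le1+3\eps(\lambda+S)\le10\eps\lambda/\chi .
\]
Let $H:=y_{l-1}d_l\ge\lambda\omega_l\delta_l^2/4$. By \eqref{tau}, $Y\tau_l\le80H/(\chi K^2)\le H/4$. We have
\[
\langle\bm c,\bm s^l\rangle=Y\tau_l+y_l\rho_l-H,\qquad\langle\bm c,\bm s'\rangle\ge Yo(\bm s')-y_ld_{l+1}.
\]
The inequality holds because $y_{l-1}$ and $y_l$ are the only auxiliary multipliers that can be nonzero. For $\bm s'=\bm s^0$, it also uses $y-\vartheta\ge\xi Y/2$, which follows from $y\ge\vartheta+\xi$. With \eqref{aux2}, we obtain
\begin{equation}\label{gap}
\langle\bm c,\bm s'-\bm s^l\rangle\ge YO+H-2Y\tau_l-H/8\ge YO+3H/8 .
\end{equation}

Next, $\|\bm c\|\le Y+2y_{l-1}$ by \eqref{aux2}, and $y_{l-1}\le2\lambda r_{l-1}\le CYr_{l-1}/\eps$ by \eqref{aux1}. Since $r_{l-1}\le\Delta_l\le C\eps\sqrt N$, the bound on $\|\bm c\|$ follows.

If $r_{l-1}\le\eps$, then $\|\bm c\|\le CY$, and by \eqref{size} the left side of \eqref{cons} is at most $Cc\,YO$. If $r_{l-1}>\eps$, then $d_l\ge\delta_l/2\ge r_{l-1}>\eps$, and the left side is at most $Cc\,(YO+y_{l-1}\eps)\le Cc\,(YO+H)$. In both cases, \eqref{gap} gives \eqref{cons}.
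\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Let $(\bm c,y,\bm s)$ be a query, $y'\ge0$ and $\bm s'\in\mathcal S$. If $c$ is small enough, then \eqref{cons} gives
\[
\langle\bm c,\bm s'-\bm s\rangle\ge2^{q-1}\|\bm c\|\|\bm s'-\bm s\|^q .
\]
We also have $\|\bm c\|\le C(1+y)\sqrt N$ and $\sqrt N\eps^{q-1}\le c$. So, for small $c$, Lemma~\ref{lem-arc} gives
\[
\langle\bm c,\bm\pi(y')-\bm\pi(y)\rangle\ge2^{q-1}\|\bm c\|\|\bm\pi(y')-\bm\pi(y)\|^q .
\]
Adding these shows that \eqref{int} holds for the pairs $(\bm c,\bm\pi(y)+\bm s)$ and the set $\mathcal V:=\bm\pi([0,\infty))+\mathcal S$. Let $\cC$ be the set given by Lemma~\ref{lem-int}. It contains $\bm x^0$.

The point $\bm0=\bm\pi(2)+\bm0$ minimizes $p+2t$ over $\cC$, is feasible, and has $g_t(\bm0)=0$. It is therefore a KKT point, with multiplier $2$ for $g_t$ and $0$ for the other constraints. So the problem belongs to $\cP_q$, with $n=m+1=L+3$.

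Each prescribed $\bm v^k$ is the unique solution of \eqref{alg1}. By induction, the method generates the prescribed run. Lemma~\ref{lem-t} gives $\|[\bm g(\bm x^k)]_+\|\ge t^k\ge\varpi^2cN^{-\theta}/2$ for $k\le T$. Finally, $N^\theta\le(N_0+203)(T^\theta+S)$.
\end{proof}

\begin{corollary}\label{cor}
Fix an infinite predetermined schedule with $\limsup_k\alpha_k<1$ and $\sum_{k<T}\sigma_k=\mathcal O(T^\theta)$. Then the supremum of $\err(\bm x^T)$ over all problems in $\cP_q$ and all $\bm x^0\in\cC$, with $\bm z^0=\bm0$, is $\Omega(T^{-\theta})$. For the open-loop schedule of Theorem~\ref{thm-upper}, it is $\Theta(T^{-\theta})$.
\end{corollary}

\begin{proof}
There are $\chi\in(0,\frac12]$ and $\bar k$ such that $\alpha_k\le1-\chi$ for $k\ge\bar k$. Theorem~\ref{thm-lower} applies as soon as $T^\theta>\lambda_{\bar k}$. The constant in Theorem~\ref{thm-upper} is uniform over $\cP_q$.
\end{proof}

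\begin{remark}[Scope]
The corollary covers all open-loop schedules analyzed in \cite{WPW}, as well as many nonsummable dual stepsizes. For $q=2$, it covers every bounded sequence $\{\sigma_k\}$. The instance depends on the schedule and on $T$, and its number of constraints may grow with $T$. Theorem~\ref{thm-lower} makes no claim for a fixed $m$, for random or adaptively chosen long steps, or for stepsizes that approach one.
\end{remark}

\subsection{The short stepsize}

For the short stepsize, one constraint suffices. As in the classical analysis of zigzagging \cite{CC}, we use the fact that the squared step lengths have a small sum.

\begin{theorem}[Lower bound: short stepsize]\label{thm-short}
Let $q\ge2$, $T\ge1$ and $S\ge0$. There are a problem in $\cP_q$ with $(n,m)=(3,1)$ and a point $\bm x^0\in\cC$ with the following property. Consider any run of the method from $(\bm x^0,0)$, with possibly adaptive parameters, in which $\sum_{k<T}\sigma_k\le S$ and each $\alpha_k$ is at most the short stepsize. Then
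\[
[g(\bm x^k)]_+\ge\frac1{2000\,(T^\theta+S)}\qquad\mbox{for }k=0,\dots,T.
\]
\end{theorem}

\begin{proof}
Let $\eps:=10^{-3}/(T^\theta+S)$ and $\varsigma:=\eps^{1/q}/6$. Since $\theta(1-1/q)=1/2$, we have $\sqrt T\eps^{1-1/q}\le10^{-3/2}$, and in particular $3\eps\le\varsigma$. Write $\bm x=(p,t,u)$, and let
\[
f(\bm x):=p,\qquad g(\bm x):=t,\qquad\bm v(y):=\bm\pi(y)+\varsigma\kappa(y)\bm e_u\quad(y\ge0).
\]
By Lemma~\ref{lem-arc} and $(2\varsigma)^q\le\eps/6$, the pairs $(\bm e_p+y\bm e_t,\bm v(y))$ satisfy \eqref{int} with $\mathcal V=\bm v([0,\infty))$. Let $\cC$ be given by Lemma~\ref{lem-int}. Then $(\bm0,2)$ is a KKT point, and $\bm v^k=\bm v(y^k)$ in any run. Take $\bm x^0:=\bm v(0)$. All iterates satisfy $p\in[-3\eps/2,0]$, $t\in[0,\eps]$ and $u=\varsigma t/\eps$.

As long as $\eps(\lambda_k+S)\le1$, we have $y^k\le1$ and the iterate stays at $\bm x^0$. Let $k_0<T$ be the first index with $\eps(\lambda_k+S)>1$; if there is none, we are done. Then $1/\lambda_k\le2\eps$ for $k\ge k_0$. On this instance every admissible $L_k$ is at least $\lambda_k$, so $\lambda_k\|\bm x^{k+1}-\bm x^k\|^2\le\alpha_kG_k$. With $D_k:=t^k-t^{k+1}$, this gives
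\[
\Big(1+\frac{\varsigma^2}{\eps^2}\Big)D_k^2\le\frac{p^k-p^{k+1}}{\lambda_k}+\frac{z^kD_k}{\lambda_k}+\frac{(t^k)^2-(t^{k+1})^2+D_k^2}2 .
\]
Sum over $k_0\le k<T$. Since $1/\lambda_k$ is nonincreasing, summation by parts bounds the first sum on the right by $3\eps^2$. For the second, write $z^k=\sum_{i<k}\sigma_it^{i+1}$, exchange the sums and sum by parts; the result is at most $2S\eps^3\le\eps^2/2$. Hence $\sum_kD_k^2\le4\eps^4/\varsigma^2$. By the Cauchy--Schwarz inequality, for $k\le T$,
\[
\eps-t^k\le2\sqrt T\eps^2/\varsigma=12\eps\sqrt T\eps^{1-1/q}\le\eps/2 .\qedhere
\]
\end{proof}

\section{Improved convergence rate under equality constraints}\label{sec-eq}

Let $\cP_2^=$ consist of the problems in $\cP_2$ whose constraints have the form $\bm g(\bm x)=(\bm E\bm x-\bm d,\ \bm d-\bm E\bm x)$. We show that Theorem~\ref{thm-lower} fails on this subclass. Define finite sequences by
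\[
\bm h^{(0)}:=(1),\qquad\bm h^{(j+1)}:=\big(\bm h^{(j)},\ (1+\sqrt2)^{j-1},\ \bm h^{(j)}\big).
\]
Then $\bm h^{(j)}$ has $2^{j+1}-1$ entries, with sum $(1+\sqrt2)^j$. This is a variant of the silver schedule \cite{AP} with shorter steps, and the gluing argument below follows \cite{AP,GSW,ZJ}. We include it because we need a certificate that also controls the primal iterate.

\begin{lemma}\label{lem-silver}
Let $\varphi$ be convex with a $1$-Lipschitz gradient. Let $\bm w^{k+1}=\bm w^k-h_k\nabla\varphi(\bm w^k)$ for $0\le k<T$, where $(h_k)=\bm h^{(j)}$, and put $H:=\sum_kh_k$. Then
\[
\Phi:=\sum_{k<T}\Big(h_k\varphi(\bm w^k)-\frac{h_k^2}2\|\nabla\varphi(\bm w^k)\|^2\Big)\ge H\varphi(\bm w^T)+\frac{H^2}2\|\nabla\varphi(\bm w^T)\|^2 .
\]
\end{lemma}

\begin{proof}
Expanding squares and using convexity, we have for every $\bm w$
\begin{equation}\label{ident}
\Phi+\tfrac12\|\bm w^T-\bm w\|^2-\tfrac12\|\bm w^0-\bm w\|^2=\sum_{k<T}h_k\big(\varphi(\bm w^k)+\langle\nabla\varphi(\bm w^k),\bm w-\bm w^k\rangle\big)\le H\varphi(\bm w).
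\end{equation}
For $j=0$, the claim is the standard inequality
\[
\varphi(\bm w^0)\ge\varphi(\bm w^1)+\langle\nabla\varphi(\bm w^1),\bm w^0-\bm w^1\rangle+\tfrac12\|\nabla\varphi(\bm w^0)-\nabla\varphi(\bm w^1)\|^2 .
\]

Assume the claim for $\bm h^{(j)}$, with sum $H$, and run $\bm h^{(j+1)}$. Its middle step is $\mu H$, where $\mu:=\sqrt2-1$. Let the first half end at $\bm a$ and the second half at $\bm e$. Put
\[
\bm G:=H\nabla\varphi(\bm a),\quad\bm F:=H\nabla\varphi(\bm e),\quad\bm W:=\bm a-\mu\bm G-\bm e,\quad\Lambda:=H(\varphi(\bm a)-\varphi(\bm e)).
\]
Apply \eqref{ident} and the induction hypothesis to the second half. The choice $\bm w=\bm e$ gives $\|\bm W\|\ge\|\bm F\|$. The choice $\bm w=\bm a$ then gives $\Lambda\ge\|\bm F\|^2+\mu\langle\bm W,\bm G\rangle$. By convexity, $\Lambda\le\langle\bm G,\bm W+\mu\bm G\rangle$. Therefore
\[
(1-\mu)\Lambda\ge\|\bm F\|^2-\mu^2\|\bm G\|^2 .
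\]
We have $(1+\mu)/(1-\mu)=1/\mu$ and $1-\mu^2=2\mu$. Using the induction hypothesis on both halves, the quantity $\Phi$ of the whole run satisfies
\[
\Phi-(2+\mu)H\varphi(\bm e)\ge(1+\mu)\Lambda+\frac{1-\mu^2}2\|\bm G\|^2+\frac12\|\bm F\|^2\ge\Big(\frac1\mu+\frac12\Big)\|\bm F\|^2=\frac{(2+\mu)^2}2\|\bm F\|^2 .
\]
This is the claim for $\bm h^{(j+1)}$, whose sum is $(2+\mu)H$.
\end{proof}

\begin{theorem}[Acceleration under equality constraints]\label{thm-eq}
For every $T\ge1$, there is a predetermined schedule with $\alpha_k\le1/2$ and $\sigma_k=0$ such that, for every problem in $\cP_2^=$ and every $\bm x^0\in\cC$, the method started at $(\bm x^0,\bm0)$ satisfies
\[
\err(\bm x^T)\le72\,T^{-\log_2(1+\sqrt2)}.
\]
\end{theorem}

\begin{proof}
First let $T=2^{j+1}-1$ and $(h_k)=\bm h^{(j)}$. Put $\lambda_0:=1$, $\lambda_{k+1}:=\lambda_k+h_k$ and $\alpha_k:=h_k/\lambda_{k+1}$. Each $h_k$ is at most $\lambda_k$, so $\alpha_k\le1/2$. Consider the negative dual function
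\[
\varphi(\bm w):=\max_{\bm x\in\cC}\{-f(\bm x)-\langle\bm w,\bm E\bm x-\bm d\rangle\}\ge-f^*.
\]
Its maximizer $\bm v(\bm w)$ is the LMO answer for the vector $\nabla f+\bm E^T\bm w$, which has norm at least $1$. Adding two copies of \eqref{scaling}, with $\nu_2=1/3$, gives $\|\bm v(\bm w)-\bm v(\bm w')\|\le\frac32\|\bm E\|\|\bm w-\bm w'\|$. Since $\|\bm E\|^2\le1/2$, the gradient $\nabla\varphi(\bm w)=\bm d-\bm E\bm v(\bm w)$ is $1$-Lipschitz.

Let $\bm w^k:=\lambda_k(\bm E\bm x^k-\bm d)$. Then $\bm v^k=\bm v(\bm w^k)$ and $\lambda_{k+1}\bm x^{k+1}=\lambda_k\bm x^k+h_k\bm v^k$. Hence $\bm w^{k+1}=\bm w^k-h_k\nabla\varphi(\bm w^k)$. At $\bm w=\bm0$, the sum in \eqref{ident} equals $-\sum_kh_kf(\bm v^k)$, and Lemma~\ref{lem-silver} gives $\Phi\ge-Hf^*$. Therefore
\[
\lambda_T(f(\bm x^T)-f^*)+\tfrac12\|\bm w^T\|^2\le f(\bm x^0)-f^*+\tfrac12\|\bm w^0\|^2\le3 .
\]
We have $\|[\bm g(\bm x^T)]_+\|=\|\bm w^T\|/\lambda_T$, so \eqref{saddle} gives $\lambda_T(f(\bm x^T)-f^*)\ge-2\|\bm w^T\|$. It follows that $\|\bm w^T\|\le6$ and $\err(\bm x^T)\le12/\lambda_T\le12(1+\sqrt2)^{-j}$.

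For general $T$, take the largest $j$ with $2^{j+1}-1\le T$ and append steps with $\alpha_k=0$ and constant $\lambda_k$. Then $T<2^{j+2}$, so $(1+\sqrt2)^j\ge T^{\log_2(1+\sqrt2)}/6$.
\end{proof}

\begin{remark}
This schedule satisfies the hypothesis of Theorem~\ref{thm-lower} with $\chi=1/2$ and $S=0$. Its worst-case error is thus $\mathcal O(T^{-1.27})$ on $\cP_2^=$ and $\Omega(1/T)$ on $\cP_2$. With inequalities, the vector $\lambda_k\bm g(\bm x^k)$ still accumulates dual gradients, but the LMO only sees its positive part. The hidden blocks exploit the negative part, which projected gradient descent \cite{BA} would discard at every step.
\end{remark}

\end{document}
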